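\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\bO}{\partial\Omega}
\newcommand{\eps}{\varepsilon}

\title{Smooth targets that require rough controls\\ in isotropic viscoelasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:} We consider a homogeneous isotropic viscoelastic body, initially at rest, which is clamped on an open part of its boundary and controlled on the rest. Its pressure and shear memory kernels are smooth, and their difference does not vanish to infinite order at $t=0$. We prove that a generic smooth target which is flat at the boundary cannot be reached, in any time, by a control which starts from rest and is of class $H^{5/2}$ in time. If the kernels are distinct Prony sums and the clamped part contains a plane piece, we exhibit such targets in $C_c^\infty(\Omega)$. The exponent is sharp: if the elastic body is exactly controllable and the kernels are small, each of these targets is reached by a control of class $H^\sigma$ for every $\sigma<5/2$.

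\section{Introduction}

For an exactly controllable conservative system, a steering control can be chosen as smooth as the target, see~\cite{DL,EZ}. Pandolfi~\cite{P} asked how much of this survives in the presence of memory (see also~\cite{PT}). He studied the scalar equation $w''=\Delta w+bw+K*w$ with boundary controls of class $H^k_0$ in time. For $k=1,2$ he found the same reachable space as for the wave equation. For $k\ge3$ he found controls whose final state lies outside that space. This does not show that any smooth target is missed, and so the main question remains: \emph{can memory force every control which reaches a smooth target to be rough?}

We prove that it can, and that this happens in the standard model of a viscoelastic solid. The cause lies on the part of the boundary where the control does \emph{not} act.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded region with $C^\infty$ boundary and exterior normal $\nu$. Given Lam\'e constants $\lambda,\mu>0$, put
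\[
a=\lambda+2\mu,\quad b=\mu,\quad L_P=a\nabla\dv,\quad L_S=b(\Delta-\nabla\dv),\quad L=L_P+L_S .
\]
The displacement $w(x,t)\in\R^d$ of a homogeneous isotropic body with memory solves
\begin{equation}\label{eq:model}
w''=Lw+\cM w,\qquad \cM w=M_P*L_Pw+M_S*L_Sw .
\end{equation}
Primes denote time derivatives, $(M*w)(t)=\int_0^tM(t-s)w(s)\,ds$, and the kernels $M_P,M_S\in C^\infty[0,\infty)$ are real. The initial and boundary conditions are
\begin{equation}\label{eq:bc}
w(0)=w'(0)=0,\qquad w=f\ \text{ on }\Gamma,\qquad w=0\ \text{ on }\bO\setminus\Gamma ,
\end{equation}
where $\Gamma\subseteq\bO$ is relatively open. We use the following notation.
\begin{itemize}
\item The solution is $w_f$. In the elastic case $M_P=M_S=0$ it is $u_f$.
\item $A$ is the operator $L$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$, and
\[
X_\sigma=\dom(-A)^{\sigma/2}\times\dom(-A)^{(\sigma-1)/2}.
\]
\item $X_\flat$ is the Fr\'echet space of the pairs $z=(\xi,\eta)$ of fields in $C^\infty(\overline\Omega)$ which vanish to infinite order on $\bO$. It is the closure of the compactly supported smooth pairs, and it is contained in every $X_\sigma$.
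\item $H^\sigma_+(0,T;Y)$ consists of the restrictions to $(0,T)$ of the elements of $H^\sigma(\R;Y)$ which vanish for $t<0$. The space $\cH^\sigma$ is obtained in the same way from $H^\sigma(\bO\times\R)$.
\end{itemize}

\begin{Definition}
A target $z$ is \emph{$H^\sigma$-reachable} if there are $T>0$ and $f\in H^\sigma_+(0,T;L^2(\Gamma))$ such that $w_f\in C^1([0,T];L^2(\Omega))$ and $(w_f(T),w_f'(T))=z$.
\end{Definition}

The time is free, the control need not be regular in space, and nothing is imposed on it at $t=T$. The controls in $H^k_0(0,T;L^2(\Gamma))$ used in~\cite{P} are a special case.

We shall refer to two assumptions.
\begin{description}
\item[(H)] There are $T_0>0$ and an open set $\Gamma'$, with closure in $\Gamma$, such that the elastic body is exactly controllable in $X_0=L^2\times H^{-1}$ at time $T_0$, with controls in $L^2(\Gamma'\times(0,T_0))$.
\item[(N)] The function $M_P-M_S$ has a nonzero derivative of some order $\ell\geq0$ at $t=0$. We let $\ell$ be the smallest such order.
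\end{description}
The equality $M_P=M_S$ means that the Poisson ratio does not change in time. For analytic kernels, (N) excludes this case only. For example, a three dimensional body which relaxes in shear and is elastic in compression has $M_P=\frac{4b}{3a}M_S\neq M_S$.

The abstract theorem of Ervedoza and Zuazua~\cite{EZ}, applied to the elastic body, reads as follows. Here $\cT_0\varphi=b\,\partial_\nu\varphi+(a-b)(\dv\varphi)\nu$.

\begin{Theorem}[\cite{EZ}]\label{thm:EZ}
Assume {\rm(H)} and let $T>T_0$. There are $\omega\in C_c^\infty(0,T)$, $\vartheta\in C_c^\infty(\Gamma)$ and a linear map $z\mapsto\varphi$, from $X_0$ to the solutions of $\varphi''=L\varphi$, $\varphi|_{\bO}=0$, with these properties. The control $Uz=\omega\vartheta\,\cT_0\varphi$ steers the elastic body from rest to $z$ at time $T$, and
\[
\|(\varphi(0),\varphi'(0))\|_{X_{k+1}}\le C_k\|z\|_{X_k},\qquad k=0,1,2,\dots
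\]
\end{Theorem}

So the elastic body reaches every target in $X_\flat$ with a $C^\infty$ control. A perturbation argument shows that part of this persists for small kernels.

\begin{Theorem}\label{thm:pos}
Assume {\rm(H)} and let $T>T_0$. There is $\eps_0>0$ such that the following holds when $\eps:=\|M_P\|_{C^2[0,T]}+\|M_S\|_{C^2[0,T]}\le\eps_0$.
\begin{enumerate}
\item There is a linear map $z\mapsto f$, continuous from $X_\sigma$ to $\cH^\sigma$ for every $\sigma\in[1,5/2)$, such that $f$ has compact support in $\Gamma\times(0,T)$ and $(w_f(T),w_f'(T))=z$.
\item If $M_P=M_S$, or if $\Gamma=\bO$, every $z\in X_3$ is $H^3$-reachable.
\end{enumerate}
\end{Theorem}

Our main result is that in general no method can pass the exponent $5/2$. It needs neither (H) nor any restriction on the size or the sign of the kernels.

\begin{Theorem}\label{thm:main}
Assume {\rm(N)}.
\begin{enumerate}
\item There is a dense $G_\delta$ set $\mathcal G\subset X_\flat$ such that, whenever $\overline\Gamma\ne\bO$, no target in $\mathcal G$ is $H^{5/2}$-reachable.
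\item Let $M_P,M_S$ be entire functions of exponential type, for example Prony sums $\sum_{i=1}^n c_ie^{-\gamma_it}$. Suppose that for the ball $B=\{|x|<R_0\}$ we have $\Omega\cap B=\{x\in B:x_d>0\}$ and $\Gamma\cap B=\emptyset$. Fix $0<\delta<R_0/(512d)$ and a real radial function $\psi\in C_c^\infty(\{|x|<1\})$ with $\int\psi=1$, and put
\[
\psi_\rho(x)=\rho^{-d}\psi\bigl((x-\delta e_d)/\rho\bigr).
\]
Then, for all but finitely many $\rho\in(0,\delta)$, the compactly supported target
\[
z=(0,\nabla\psi_\rho)\ \text{ if $\ell$ is even},\qquad z=(\nabla\psi_\rho,0)\ \text{ if $\ell$ is odd},
\]
is not $H^{5/2}$-reachable.
\end{enumerate}
\end{Theorem}

The two theorems together give:

\begin{Corollary}
Assume {\rm(H)}, $\overline\Gamma\ne\bO$ and $\eps\le\eps_0$.
\begin{enumerate}
\item Under {\rm(N)}, all the targets in $X_\flat$ are $H^\sigma$-reachable if and only if $\sigma<5/2$.
\item For real analytic kernels, all the targets in $X_\flat$ are $H^3$-reachable if and only if the Poisson ratio is constant.
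\end{enumerate}
\end{Corollary}

\begin{Remark}\label{rem:intro}
\begin{enumerate}
\item The exponent $5/2$ is that of a jump in the acceleration. In particular, no control with three continuous time derivatives, started from rest, reaches the targets of Theorem~\ref{thm:main}.

\item The proof of Theorem~\ref{thm:main} uses the motion only in a ball centred at a clamped point. No change of the actuators outside this ball can produce an $H^{5/2}$ motion which reaches these targets.

\item Condition (H) holds for large $T_0$ if $\Gamma'$ contains $\{x:(x-x^0)\cdot\nu(x)>0\}$ for some $x^0$, see~\cite[Ch.~IV]{Lions}. With $x^0=x^1+\nu(x^1)$, a neighbourhood of any given $x^1\in\bO$, or a whole plane piece through $x^1$, can be left clamped. Moreover, the body $s\Omega$ is equivalent to the body $\Omega$ with kernels $sM_P(st)$, $sM_S(st)$. Hence Theorem~\ref{thm:pos} applies to all sufficiently small specimens of any material with smooth kernels.

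\item Exact controllability of~\eqref{eq:model} with $M_P=M_S$ and square integrable controls is proved in~\cite{P2}. See~\cite{HLN} for extended Maxwell models and~\cite{P3} for a survey. The negative results of~\cite{IP}, and the moving controls of~\cite{LZZ}, concern the stronger requirement of bringing the memory to rest as well. Here only $(w(T),w'(T))$ is prescribed. It is the smoothness of the control which imposes a condition on the memory.

\item The observation that memory affects the boundary compatibility of the final state is taken from~\cite{P}; such conditions are classical for hyperbolic problems~\cite{RM}. The treatment of a small memory as a perturbation is also classical, see~\cite{LL,P3}.

\item We do not claim that item~1 of Theorem~\ref{thm:pos} holds for large kernels. We obtain compactly supported unreachable targets only under the assumptions of item~2 of Theorem~\ref{thm:main}.
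\end{enumerate}
\end{Remark}

\subsection{Preliminaries}

We fix $T$ and write $C(Y)$ for $C([0,T];Y)$, and similarly for other spaces. We put $\Sigma=\bO\times(0,T)$ and $\cZ_k=C(H^k(\Omega))\cap C^1(H^{k-1}(\Omega))$. Controls are extended by zero outside $\Gamma$. A function is called \emph{regular} if it is $C^\infty$ up to the boundary and vanishes for $t$ near $0$. Regular functions are dense in $H^\sigma_+(L^2)$ and in $\cH^\sigma$, and each of these two families is a complex interpolation scale. For interpolation and trace theorems we refer to~\cite{LM}.

For $m\ge1$, $A^{-1}$ maps $H^{m-2}$ continuously into $H^m\cap H^1_0$. So $A^{-1}L_P$ and $A^{-1}L_S$ are bounded on $H^m$.

We use two facts about the elastic body, proved in~\cite[Ch.~IV]{Lions}. The first is the \emph{direct inequality}: if $\varphi=0$ on $\Sigma$, then
\begin{equation}\label{eq:direct}
\|\nabla\varphi\|_{L^2(\Sigma)}\le C\left(\|(\varphi(0),\varphi'(0))\|_{X_1}+\|\varphi''-L\varphi\|_{L^1(L^2)}\right).
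\end{equation}
The second is that $f\mapsto u_f$ is continuous from $L^2(\Sigma)$ to $\cZ_0$.

\begin{Lemma}\label{lem:G}
Let $j\in\{0,1\}$, $F\in W^{1,1}(H^{j-1})$ and $F(0)=0$. The problem
\[
v''=Lv+\cM v+F,\qquad v|_\Sigma=0,\qquad v(0)=v'(0)=0
\]
has a unique solution $v=GF$ in $\cZ_1$, and $\|GF\|_{\cZ_{j+1}}\le C\|F'\|_{L^1(H^{j-1})}$. The constant is uniform for $\eps\le1$.
\end{Lemma}

\begin{proof}
Without memory the solution is
\[
G_0F(t)=(-A)^{-1}\int_0^t\left[I-\cos\bigl((t-s)\sqrt{-A}\,\bigr)\right]F'(s)\,ds .
\]
Hence $\|G_0F(t)\|_{H^{j+1}}+\|(G_0F)'(t)\|_{H^j}\le C\int_0^t\|F'\|_{H^{j-1}}$. Since $(M*v)'=M(0)v+M'*v$,
\begin{equation}\label{eq:Mprime}
\|(\cM v)'(t)\|_{H^{m-2}}\le C\eps\sup_{s\le t}\|v(s)\|_{H^m}\qquad(m\ge1).
\end{equation}
Picard iteration and Gronwall's inequality now apply to $v=G_0F+G_0\cM v$.
\end{proof}

By uniqueness, $G$ commutes with $\int_0^t$. The solution also satisfies
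\begin{equation}\label{eq:volterra}
v+A^{-1}\cM v=A^{-1}(v''-F),
\end{equation}
which is a Volterra equation with bounded kernel in every $H^m$, $m\geq1$. It follows that $GF$ is regular when $F$ is regular. After lifting the boundary values, we see that $w_f$ exists and is regular when $f$ is regular.

Put $\langle v,\Phi\rangle=\int_0^Tv(t)\cdot\Phi(T-t)\,dt$. Convolution operators are symmetric for this pairing. Put also
\[
\alpha=a(I+M_P*),\qquad\beta=b(I+M_S*),\qquad \cT v=\beta\,\partial_\nu v+(\alpha-\beta)(\dv v)\nu ,
\]
so that $L+\cM=\beta\Delta+(\alpha-\beta)\nabla\dv$. Let $v=GF\in\cZ_2\cap C^2(L^2)$, and let $\Phi$ be a smooth solution of~\eqref{eq:model} near the support of $v$, with any initial and boundary values. Integration by parts gives
\begin{equation}\label{eq:green}
\int_\Omega\langle F,\Phi\rangle=\int_\Omega\left[v'(T)\cdot\Phi(0)+v(T)\cdot\Phi'(0)\right]-\int_{\bO}\langle\cT v,\Phi\rangle .
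\end{equation}

\begin{Lemma}\label{lem:L2}
For every $\sigma\ge0$, the map $f\mapsto w_f$ extends continuously from $H^\sigma_+(L^2(\bO))$ to $H^\sigma_+(L^2(\Omega))$.
\end{Lemma}

\begin{proof}
Let $F$ be regular, $v=GF$ and $V=\int_0^tv=G\int_0^tF$. Lemma~\ref{lem:G} bounds $V$ in $C(H^2)$ by $C\|F\|_{L^2(L^2)}$. By~\eqref{eq:Mprime}, $\cM v=(\cM V)'$ has the same bound in $C(L^2)$. Hence~\eqref{eq:direct} gives $\|\cT v\|_{L^2(\Sigma)}\le C\|F\|_{L^2(L^2)}$. Formula~\eqref{eq:green} with $\Phi=w_f$ proves the case $\sigma=0$. The general case follows from $w_f'=w_{f'}$ and interpolation.
\end{proof}

This extension is our definition of $w_f$. It is the solution by transposition.

\section{The system with controls of class $H^\sigma$, $\sigma<5/2$}

In this section we prove Theorem~\ref{thm:pos}. We assume $\eps\le1$, and the constants do not depend on the kernels.

\begin{Lemma}\label{lem:pert}
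For every integer $k\ge1$,
\[
\|u_f\|_{\cZ_k}\le C\|f\|_{\cH^k},\qquad \|w_f-u_f\|_{\cZ_k}\le C\eps\|f\|_{\cH^k}.
\]
Under {\rm(H)}, the maps $z\mapsto Uz$ and $z\mapsto\int_0^tUz$ are continuous from $X_k$ to $\cH^k$ and to $\cH^{k+1}$ respectively.
\end{Lemma}

\begin{proof}
By density we can argue with smooth functions. The first estimate is known for $k=0$. If it holds for $k-1$, then $u_f'=u_{f'}$ is bounded in $\cZ_{k-1}$. So $Lu_f=u_f''$ is bounded in $C(H^{k-2})$. Also $f$ is bounded in $C(H^{k-1/2}(\bO))$, and elliptic regularity gives the estimate for $k$.

The difference $v=w_f-u_f$ equals $G\cM u_f$. For $k=1$ the second estimate follows from Lemma~\ref{lem:G} and~\eqref{eq:Mprime}. For $k\ge2$, the estimate for $k-1$, applied to $f'$, bounds $v'$ in $\cZ_{k-1}$. Then~\eqref{eq:volterra} bounds $v$ in $C(H^k)$.

Let $\varphi$ be as in Theorem~\ref{thm:EZ}. Its space and time derivatives of order at most $k+1$ are bounded in $C(L^2)$ by $C\|z\|_{X_k}$. Let $Y$ be a product of at most $k$ vector fields, each equal to $\partial_t$ or independent of $t$ and tangent to $\bO$. Then $Y\varphi=0$ on $\Sigma$, and $(\partial_t^2-L)Y\varphi=[Y,L]\varphi$ involves derivatives of order at most $k+1$. So~\eqref{eq:direct} bounds $\nabla Y\varphi$ in $L^2(\Sigma)$. The commutator $[Y,\nabla]\varphi$ has order at most $k$, and the trace theorem bounds it too. Hence $\|\cT_0\varphi\|_{H^k(\Sigma)}\le C\|z\|_{X_k}$.

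Finally, $\varphi=\varphi_1'$, where $\varphi_1=A^{-1}\varphi'$ is a solution with data in $X_{k+2}$. The last statement follows from
\[
\int_0^tUz=\vartheta\left(\omega\,\cT_0\varphi_1-\int_0^t\omega'\,\cT_0\varphi_1\right).\qedhere
\]
\end{proof}

\noindent{\bf Proof of item 1.} Let $w=w_{Uz}$, $v=w-u_{Uz}$ and
\[
\Lambda z=(w(T),w'(T))=z+(v(T),v'(T)).
\]
Since $v=0$ on $\Sigma$, Lemma~\ref{lem:pert} shows that $\Lambda-I$ has norm $O(\eps)$ on $X_1$ and on $X_2$. By interpolation, $\Lambda$ is invertible on $X_\sigma$ for $1\le\sigma\le2$ if $\eps$ is small.

On $X_2$, the equation $v''=Lv+\cM w$ gives $\Lambda=I+D_0-D_1$, where
\[
D_0z=\bigl(A^{-1}v''(T),v'(T)\bigr),\qquad D_1z=\bigl(A^{-1}(\cM w)(T),0\bigr).
\]
Lemma~\ref{lem:pert}, applied to $(Uz)'$, shows that $D_0$ has norm $O(\eps)$ on $X_2$ and on $X_3$. Note that $v''(T)\in H^1_0$ in the second case. So $I+D_0$ is invertible on $X_\sigma$ for $2\le\sigma\le3$.

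If $z\in X_2$, the same lemma gives $\int_0^tw\in C(H^3)$. Hence $(\cM w)(T)\in H^1$, by~\eqref{eq:Mprime}. For $0\le s<1/2$ we have $H^1\subset H^s=\dom(-A)^{s/2}$. Therefore $D_1$ is bounded from $X_2$ to $X_\sigma$ when $2\le\sigma<5/2$. The identity
\[
\Lambda^{-1}z=(I+D_0)^{-1}\bigl(z+D_1\Lambda^{-1}z\bigr)
\]
shows that $\Lambda^{-1}$ is bounded on these spaces too. The required control is $f=U\Lambda^{-1}z$.\qed

\medskip
\noindent{\bf Proof of item 2.} If $f\in\cH^3$ and $f(T)=f'(T)=0$, the final state belongs to $X_3$ exactly when $Lw_f(T)=0$ on $\bO$. For $z\in X_3$ we construct such a control $f$, linear in $z$, with $\|f-Uz\|_{\cH^3}\le C\eps\|z\|_{X_3}$. By Lemma~\ref{lem:pert}, the map $z\mapsto(w_f(T),w_f'(T))$ is then $I+O(\eps)$ on $X_3$, and so it is onto.

Let $\Gamma=\bO$. We have $Lw_f(T)=f''(T)-(\cM w_f)(T)$ on $\bO$. The trace theorem gives a bounded operator $\mathcal R:H^{1/2}(\bO)\to\cH^3$ such that $\mathcal Rh$ and its first two time derivatives equal $0$, $0$, $h$ at $t=T$. We solve $f=Uz+\mathcal R\bigl((\cM w_f)(T)|_{\bO}\bigr)$ by contraction.

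Let $M_P=M_S=M$, and write $(I+M*)^{-1}=I+\tilde M*$. Then $\|\tilde M\|_{C^2}\le C\eps$ and $Lw_f(T)=f''(T)+(\tilde M*f'')(T)$ on $\bO$. Fix a regular function $q(t)$ with $q(T)=q'(T)=0$ and $q''(T)=1$. The control
\[
f=Uz-\frac{q(t)}{1+(\tilde M*q'')(T)}\,(\tilde M''*Uz)(T)
\]
is supported in $\Gamma$ and has the required properties.\qed

\section{When the control is smoother}

We now prove Theorem~\ref{thm:main}. In Section~\ref{ss:compat} we show that a smooth motion forces a certain time average of $w$ to satisfy an extra condition on the clamped boundary. This average solves an elliptic problem in which the target is the source. In Sections~\ref{ss:generic} and~\ref{ss:compact} we show that a distant control cannot compensate for this source.

\subsection{A condition on the clamped boundary}\label{ss:compat}

Let $B$ be an open ball centred on $\bO$, and let $\Omega_B=\Omega\cap B$. A \emph{motion clamped in $B$} is a function $w\in H^2_+(L^2(\Omega_B))$ which solves~\eqref{eq:model} in $\Omega_B\times(0,T)$, in the sense of distributions, and satisfies $\chi w\in C(H^1_0(\Omega))$ for every $\chi\in C_c^\infty(B)$. It \emph{reaches} $z$ if $(w(T),w'(T))=z$ in $\Omega_B$.

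The commutator
\[
K_\chi w=\chi(L+\cM)w-(L+\cM)(\chi w)
\]
has order one in $x$. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:GK}
GK_\chi:\ H^{k+1}_+(L^2(\Omega_B))\longrightarrow C^k(H^1_0)\cap C^{k+1}(L^2)\quad\text{is continuous for }k\ge0,
\end{equation}
and every motion clamped in $B$ satisfies
\begin{equation}\label{eq:local}
\chi w=GK_\chi w .
\end{equation}
Thus $\chi w\in C^1(H^1_0)\cap C^2(L^2)$ for every $\chi$. It follows that $K_\chi w\in C^1(L^2)$, and so $\chi w\in\cZ_2$.

Suppose that $B\cap\Gamma=\emptyset$ and $f\in H^{5/2}_+(L^2(\Gamma))$. Identity~\eqref{eq:local} holds for regular controls which vanish near the support of $\chi$. By density, Lemma~\ref{lem:L2} and~\eqref{eq:GK}, it holds for $w_f$. So $w_f$ is a motion clamped in $B$, of class $H^{5/2}_+(L^2(\Omega_B))$. It is therefore sufficient to prove that no such motion reaches the targets in Theorem~\ref{thm:main}.

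Put $J_P=(I+M_P*)^{-1}$ and $J_S=(I+M_S*)^{-1}$. We apply $J_S$ to~\eqref{eq:model}, as in the MacCamy trick, and get
\begin{equation}\label{eq:mac}
J_Sw''=Lw+N*L_Pw,\qquad N=J_S(M_P-M_S).
\end{equation}
Like $M_P-M_S$, the kernel $N$ has a zero of order exactly $\ell$ at $t=0$.

Let $w$ be a motion clamped in $B$ which reaches $z=(\xi,\eta)\in X_\flat$. For a scalar function $\phi\in C^\infty[0,T]$ consider the average
\[
W(\phi)=\int_0^T\phi(T-t)\,w(t)\,dt .
\]
Equation~\eqref{eq:model} gives, in $\Omega_B$,
\begin{equation}\label{eq:W}
LW(\phi)+L_PW(M_P*\phi)+L_SW(M_S*\phi)=\phi(0)\eta+\phi'(0)\xi+W(\phi'').
\end{equation}
Let $\cV_l$ be the space of those $\phi$ with $\phi^{(i)}(0)=0$ for $0\le i<l$. There is no condition when $l\le0$. For an integer $m\ge0$ put
\[
\|z\|_m=\|\xi\|_{H^{m+1}}+\|\eta\|_{H^m},\qquad \Xi_m=\|z\|_m+\|w\|_{H^1(0,T;L^2(\Omega_B))}.
\]
Finally, define
\begin{equation}\label{eq:zl}
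z_{-2}=\eta,\qquad z_{-1}=\xi,\qquad z_l=A^{-1}z_{l-2}\quad(l\ge0),
\end{equation}
so that $\|z_l\|_{H^{m+l+2}}\le C\|z\|_m$.

\begin{Lemma}\label{lem:ell}
Let $\chi\in C_c^\infty(B)$ and $m\ge0$. The following estimates hold with constants independent of $w$, $z$ and $\phi$.
\begin{enumerate}
\item For every integer $r\ge0$ there is $n$ such that
\[
\|\chi W(\phi)\|_{H^r}\le C\|\phi\|_{C^n[0,T]}\,\Xi_m\qquad\text{for all }\phi\in\cV_{r-m-2}.
\]
\item $\bigl\|\chi\bigl(W(N)-N^{(\ell)}(0)\,z_\ell\bigr)\bigr\|_{H^{m+\ell+3}}\le C\,\Xi_m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We prove item~1 by induction on $r$, for all cutoffs at once. For $r\le1$ it follows from~\eqref{eq:GK} and~\eqref{eq:local}. Let $r\ge2$, $l=r-m-2$ and $\phi\in\cV_l$. By~\eqref{eq:W}, the function $Y(\phi)=\chi W(\phi)\in H^1_0$ satisfies
\begin{equation}\label{eq:Y}
Y(\phi)=A^{-1}F(\phi)-A^{-1}L_PY(M_P*\phi)-A^{-1}L_SY(M_S*\phi).
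\end{equation}
Here $F(\phi)$ is the sum of $\chi[\phi(0)\eta+\phi'(0)\xi+W(\phi'')]$ and of first order commutators applied to $W(\phi)$, $W(M_P*\phi)$ and $W(M_S*\phi)$. We claim that, for some $n$,
\[
\|F(\phi)\|_{H^{r-2}}\le C\|\phi\|_{C^n}\,\Xi_m\qquad(\phi\in\cV_l).
\]
Indeed, $\phi(0)\ne0$ only if $r-2\le m$, and $\phi'(0)\ne0$ only if $r-2\le m+1$. Since $\phi''\in\cV_{l-2}$, the case $r-2$ applies to $W(\phi'')$. The case $r-1$, with a larger cutoff, applies to the commutators, because convolution preserves $\cV_l$.

Now we iterate~\eqref{eq:Y}. The $k$-th step produces $2^k$ terms, each containing a convolution of $\phi$ with $k$ kernels. For $k\ge n$ such a convolution has $C^n$ norm at most $C^k\|\phi\|_{C^0}/(k-n)!$. The operators $A^{-1}L_P$ and $A^{-1}L_S$ are bounded on $H^r$ and on $H^1$. Hence the series converges in $H^r$ with the required bound, and the remainder tends to zero in $H^1$. This proves item~1.

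For item~2, let $\pi_l(t)=t^l/l!$. Put $E_l=W(\pi_l)-z_l$ for $l\ge0$, and $E_{-2}=E_{-1}=0$. We show by induction on $l$ that
\begin{equation}\label{eq:El}
\|\chi E_l\|_{H^{m+l+3}}\le C\,\Xi_m\qquad\text{for every cutoff }\chi .
\end{equation}
By~\eqref{eq:W} and~\eqref{eq:zl},
\[
LE_l=E_{l-2}-L_PW(M_P*\pi_l)-L_SW(M_S*\pi_l).
\]
Both convolutions belong to $\cV_{l+1}$. So item~1 and the induction hypothesis bound $\chi LE_l$ in $H^{m+l+1}$. Item~1 also bounds $E_l$ locally in $H^{m+l+2}$. Hence $L(\chi E_l)$ is bounded in $H^{m+l+1}$. Since $\chi E_l\in H^1_0$, we get~\eqref{eq:El}.

Finally $N-N^{(\ell)}(0)\pi_\ell\in\cV_{\ell+1}$, so item~2 follows from item~1 and~\eqref{eq:El}.
\end{proof}

Since $m$ is arbitrary, $W(N)$ is smooth up to $B\cap\bO$.

\begin{Lemma}\label{lem:compat}
If in addition $w\in H^{5/2}_+(L^2(\Omega_B))$, then
\begin{equation}\label{eq:compat}
\nabla\dv W(N)=0\qquad\text{on }B\cap\bO .
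\end{equation}
\end{Lemma}

\begin{proof}
Let $\mathsf d(x)$ be the distance from $x$ to $\bO$. By~\eqref{eq:GK}, the linear map
\[
w\mapsto\bigl(J_S(GK_\chi w)''\bigr)(T)
\]
is bounded from $H^2_+(L^2)$ to $L^2(\Omega)$, and from $H^3_+(L^2)$ to $H^1_0(\Omega)$. Hardy's inequality gives $H^1_0(\Omega)\subset L^2(\mathsf d^{-2}dx)$. By interpolation the map is bounded from $H^{5/2}_+(L^2)$ to $L^2(\mathsf d^{-1}dx)$.

By~\eqref{eq:local} and~\eqref{eq:mac}, the image of our motion is $\chi\,(L\xi+L_PW(N))$. This function is continuous on $\overline\Omega$, and a continuous element of $L^2(\mathsf d^{-1}dx)$ vanishes on $\bO$. Since $L\xi=0$ on $\bO$, we get~\eqref{eq:compat}.
\end{proof}

\subsection{Lack of reachability of generic smooth targets}\label{ss:generic}

We prove item~1 of Theorem~\ref{thm:main}. Consider the balls $B$ with rational radius and centre in a fixed countable dense subset of $\bO$. If $\overline\Gamma\ne\bO$, one of them does not meet $\Gamma$. For each ball fix $\chi\in C_c^\infty(B)$, equal to $1$ near the centre, and put
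\begin{equation}\label{eq:B}
\cB z=(\chi\nabla\dv z_\ell)|_{\bO}.
\end{equation}
The map $\cB$ is linear and continuous from $X_\flat$ to $C^\infty(\bO)$.

A motion can be delayed, so it is enough to consider integer times. Fix $B$ and positive integers $T$ and $n$. Suppose that $z\in X_\flat$ is reached at time $T$ by a motion clamped in $B$, of class $H^{5/2}_+$, whose norm in $H^1(0,T;L^2(\Omega_B))$ is at most $n$. Item~2 of Lemma~\ref{lem:ell} bounds
\[
\chi\nabla\dv\bigl(W(N)-N^{(\ell)}(0)z_\ell\bigr)
\]
in $H^{m+\ell+1}(\Omega)$. We take its trace and use~\eqref{eq:compat} and $N^{(\ell)}(0)\ne0$. The result is
\begin{equation}\label{eq:gain}
\|\cB z\|_{H^{m+\ell}(\bO)}\le C_m(\|z\|_m+n)\qquad\text{for every }m\ge1,
\end{equation}
with constants which do not depend on $z$.

The inequalities~\eqref{eq:gain} define a closed set $\mathcal C_{B,T,n}\subset X_\flat$. Suppose that it has an interior point $z^0$. Then it contains $z^0+\{z:\|z\|_m\le c\}$ for some $m\ge1$ and $c>0$. We use~\eqref{eq:gain} with this $m$. It shows that $\cB z$ is bounded in $H^{m+\ell}(\bO)$ on $\{\|z\|_m\le c\}$. By homogeneity,
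\begin{equation}\label{eq:false}
\|\cB z\|_{H^{m+\ell}(\bO)}\le C\|z\|_m\qquad\text{for all }z\in X_\flat .
\end{equation}
This inequality gains half a derivative on the trace theorem, and Lemma~\ref{lem:app} in the Appendix shows that it is false.

So the countably many sets $\mathcal C_{B,T,n}$ are closed and nowhere dense. By Baire's theorem the complement $\mathcal G$ of their union is a dense $G_\delta$ set. It does not depend on $\Gamma$, and it has the required property.\qed

\subsection{Targets with compact support}\label{ss:compact}

We prove item~2 of Theorem~\ref{thm:main}. We test the motion against solutions which decay exponentially away from the clamped plane, and whose boundary values detect only the quantity in~\eqref{eq:compat}.

After rescaling space and time we can assume $R_0=2$. We write $x=(x',y)$ with $y=x_d$, and we put $c_0=1/(8\sqrt d)$. The assumption on $\delta$ becomes
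\begin{equation}\label{eq:delta}
\delta<c_0^2/4 .
\end{equation}

\paragraph{Step 1: exponentially decaying solutions.}
Let $\mathbb E$ be the Banach space of the entire functions of $t$ with finite norm
\[
\|\phi\|=\sum_{i\ge0}|\phi^{(i)}(0)|\,R^{-i}.
\]
It is continuously embedded in every $C^n[0,T]$, and $\partial_t$ is bounded on it. Since $\pi_i*\pi_j=\pi_{i+j+1}$, we have $\|\phi_1*\phi_2\|\le R^{-1}\|\phi_1\|\,\|\phi_2\|$. Choose $R$ so large that $\|M_P\|,\|M_S\|\le R/4$. Then $J_P$ and $J_S$ differ from the identity by convolution operators of norm at most $1/3$. So the operators
\[
Q_P=a^{-1}J_P\,\partial_t^2,\qquad Q_S=b^{-1}J_S\,\partial_t^2,\qquad Z\phi=\pi_1*(a^{-1}J_P+b^{-1}J_S)^{-1}\phi
\]
are bounded on $\mathbb E$, and $(Q_P+Q_S)Z=I$. For every integer $l$, the operators $Q_P$ and $Q_S$ map $\cV_l$ into $\cV_{l-2}$, while $Z$ maps $\cV_l$ into $\cV_{l+2}$.

An $\mathbb E$-valued gradient field with $\Delta\Phi=Q_P\Phi$ solves~\eqref{eq:model}. So does a divergence free field with $\Delta\Phi=Q_S\Phi$. Let $\zeta\in\R^{d-1}$, with $\kappa=\sqrt{\zeta\cdot\zeta}$ large, and define by the binomial series
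\[
p=\kappa(I+\kappa^{-2}Q_P)^{1/2},\qquad q=\kappa(I+\kappa^{-2}Q_S)^{1/2}.
\]
For $g\in\mathbb E$ put
\[
\Phi_\zeta(x)=\nabla\bigl(e^{i\zeta\cdot x'}e^{-yp}g\bigr)+e^{i\zeta\cdot x'}\bigl(-i\zeta\,e^{-yq}g,\ \kappa^2q^{-1}e^{-yq}g\bigr).
\]
The two terms are fields of the two kinds just described. So $\Phi_\zeta$ solves~\eqref{eq:model}, and
\begin{equation}\label{eq:div}
\dv\Phi_\zeta=e^{i\zeta\cdot x'}e^{-yp}Q_Pg,\qquad \Phi_\zeta|_{y=0}=e^{i\zeta\cdot x'}\,\bigl[(\kappa^2q^{-1}-p)g\bigr]\,e_d .
\end{equation}
The binomial series give
\[
\kappa^2q^{-1}-p=-\frac1{2\kappa}\Bigl(Q_P+Q_S+\sum_{i\ge1}\kappa^{-2i}C_i\Bigr),
\]
where $C_i$ is a real linear combination of $Q_P^{i+1}$ and $Q_S^{i+1}$. We put $N_1=J_PN\in\cV_\ell$ and choose
\[
g=Z\Bigl(I+\sum_{i\ge1}\kappa^{-2i}C_iZ\Bigr)^{-1}N_1=\sum_{i\ge0}\kappa^{-2i}g_i .
\]
The series converge for large $|\kappa|$. Since $C_iZ$ maps $\cV_l$ into $\cV_{l-2i}$, we have
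\begin{equation}\label{eq:g}
g_0=ZN_1,\qquad g_i\in\cV_{\ell+2-2i},\qquad \Phi_\zeta|_{y=0}=-\frac{e^{i\zeta\cdot x'}}{2\kappa}\,N_1\,e_d .
\end{equation}

\paragraph{Step 2: localization.}
We use a Gaussian superposition, as in the FBI transform~\cite{Sj}. For large $\tau$ let
\[
\Psi_\tau=\int_{[-c_0,c_0]^{d-1}}e^{-\tau\theta\cdot\theta}\,\Phi_{\tau(e_1+\theta)}\,d\theta .
\]
We claim that
\begin{equation}\label{eq:shell}
\|\Psi_\tau(x)\|+\|\partial_{x_1}\Psi_\tau(x)\|\le C\tau^2e^{-c_0^2\tau/4}\qquad\text{for }1\le|x|\le2,\ y\ge0 .
\end{equation}
Let $\theta$ be complex, with $|\operatorname{Re}\theta_i|,|\operatorname{Im}\theta_i|\le c_0$, and let $\zeta=\tau(e_1+\theta)$. Then $|\tau^{-2}\zeta\cdot\zeta-1|<1/3$. So $\kappa$ is holomorphic in $\theta$ and $|\kappa/\tau-1|<1/3$. The operators $p-\kappa$ and $q-\kappa$ have norm $O(1/\tau)$. Hence $\Phi_\zeta$ is holomorphic in $\theta$, and
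\[
\|\Phi_\zeta(x)\|+\|\partial_{x_1}\Phi_\zeta(x)\|\le C\tau^2\,|e^{i\zeta\cdot x'}|\,e^{-y\tau/2}\qquad(0\le y\le2).
\]
If $|x|\ge1$, some coordinate of $x$ has modulus at least $c_0$. If this coordinate is $y$, the claim follows at once. Suppose that it is $x_i$, with $i<d$. We replace the segment $-c_0\le\theta_i\le c_0$ by the other three sides of the rectangle of height $c_0/2$ on which $x_i\operatorname{Im}\theta_i\ge0$. With $s=|\operatorname{Im}\theta_i|$,
\[
\bigl|e^{-\tau\theta\cdot\theta+i\zeta\cdot x'}\bigr|\le e^{-\tau\left[(\operatorname{Re}\theta_i)^2+c_0s-s^2\right]}.
\]
The bracket is at least $c_0^2/4$ on the three sides. This proves~\eqref{eq:shell}.

\paragraph{Step 3: a necessary condition for reachability.}
Suppose that a smooth target $z=(\xi,\eta)$, with compact support in $\Omega\cap\{|x|<1\}$, is reached by a motion $w$ clamped in $B$ and of class $H^{5/2}_+$. Take $\chi\in C_c^\infty(B)$ equal to $1$ on the unit ball. We apply~\eqref{eq:green} with $v=\chi w$, $F=K_\chi w$ and $\Phi=\partial_{x_1}\Psi_\tau$.

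The function $F\in C(L^2)$ is supported where~\eqref{eq:shell} holds. So the left side of~\eqref{eq:green} is $O(\tau^2e^{-c_0^2\tau/4})$.

We examine the boundary term. By~\eqref{eq:g}, $\Psi_\tau=h_\tau(x')N_1(t)e_d$ on $\{y=0\}$, with a scalar function $h_\tau$. Since $w=0$ there, $\cT v\cdot\nu=\alpha\dv v=\chi\,\alpha\dv w$. Moreover $\alpha N_1=aN$, so
\[
\langle\alpha\dv w,N_1\rangle=a\dv W(N).
\]
By Lemma~\ref{lem:compat} this function is constant on the disc $B\cap\{y=0\}$. Hence the boundary term is a multiple, independent of $\tau$, of
\[
\int\chi\,\partial_{x_1}h_\tau\,dx'=-\int h_\tau\,\partial_{x_1}\chi\,dx' ,
\]
and~\eqref{eq:shell} applies again. We have proved that
\begin{equation}\label{eq:nec}
I_\tau(z):=\int_\Omega\left[\eta\cdot\partial_{x_1}\Psi_\tau(x,0)+\xi\cdot\partial_{x_1}\Psi_\tau'(x,0)\right]dx=O\bigl(\tau^2e^{-c_0^2\tau/4}\bigr).
\end{equation}

\paragraph{Step 4: the targets of the theorem violate this condition.}
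Let $j=\lfloor\ell/2\rfloor$. Put $\gamma\phi=\phi(0)$ if $\ell$ is even, and $\gamma\phi=\phi'(0)$ if $\ell$ is odd. Since $\psi$ is real and radial,
\[
\int\psi(x)e^{k\cdot x}dx=P(k\cdot k)\qquad(k\in\mathbb C^d),
\]
where $P$ is entire, has real coefficients, and $P(0)=1$. The identity remains valid when the last component of $k$ is the bounded operator $-\rho p$ and the others are those of $i\rho\zeta$. In that case $k\cdot k=\rho^2Q_P$. So~\eqref{eq:div} gives
\[
\int\nabla\psi_\rho\cdot\gamma\Phi_\zeta\,dx=-e^{-\delta\kappa}H(\kappa,\rho),\qquad
H(\kappa,\rho)=\gamma\Bigl[P(\rho^2Q_P)\,e^{-\delta(p-\kappa)}\,Q_Pg\Bigr].
\]
For large $\kappa$ we have a convergent expansion $H=\sum_{i\ge0}H_i(\rho)\kappa^{-i}$. The functions $H_i$ are entire, and they are real for real $\rho$.

We show that $H_j(0)\ne0$. From $p-\kappa=\sum_{i\ge1}\binom{1/2}{i}\kappa^{1-2i}Q_P^i$ we get
\[
e^{-\delta(p-\kappa)}=\sum_{0\le s\le n}c_{n,s}\,\kappa^{-n}Q_P^s,\qquad c_{n,n}=\frac{(-\delta/2)^n}{n!}.
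\]
Thus $H_j(0)$ is the sum of the numbers $c_{n,s}\,\gamma(Q_P^{s+1}g_i)$ with $n+2i=j$ and $s\le n$. By~\eqref{eq:g}, $Q_P^{s+1}g_i\in\cV_{\ell-2(i+s)}$, and $\gamma$ vanishes on this space when $i+s<j$. Since $i+s\le j-i$, only the term with $i=0$ and $s=n=j$ remains:
\[
H_j(0)=\frac{(-\delta/2)^j}{j!}\,\gamma\bigl(Q_P^{j+1}ZN_1\bigr).
\]
The function $ZN_1$ has a zero of order exactly $\ell+2$. So $Q_P^{j+1}ZN_1$ has a zero of order exactly $\ell-2j$, and $H_j(0)\neq0$.

The entire function $H_j$ therefore has finitely many zeros in $(0,\delta)$. Let $\rho\in(0,\delta)$ be different from them. For large $\kappa$, the function $H(\kappa,\rho)$ has constant sign and $|H(\kappa,\rho)|\ge c\kappa^{-j}$. For the target $z$ in the theorem, and with $\zeta=\tau(e_1+\theta)$,
\[
|I_\tau(z)|=\int_{[-c_0,c_0]^{d-1}}e^{-\tau\theta\cdot\theta}\,\zeta_1\,e^{-\delta\kappa}\,|H(\kappa,\rho)|\,d\theta\ \ge\ c\,\tau^{2-d-j}e^{-\delta\tau}.
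\]
The lower bound comes from the cube $|\theta_i|\le1/\tau$, where $\kappa\le\tau+\sqrt d$. By~\eqref{eq:delta} it contradicts~\eqref{eq:nec} as $\tau\to\infty$. The proof of Theorem~\ref{thm:main} is complete.\qed

\section*{Appendix}

Here we prove the fact about traces used in Section~\ref{ss:generic}. It needs $d\geq2$.

\begin{Lemma}\label{lem:app}
Let $m\ge1$ and $\ell\ge0$. Let $\cB$ be defined by~\eqref{eq:zl} and~\eqref{eq:B}, with $\chi=1$ near a point of $\bO$. Then inequality~\eqref{eq:false} does not hold with any constant $C$.
\end{Lemma}

\begin{proof}
Put $r=m+\ell+2$ and $j=\lfloor\ell/2\rfloor$. The operator $\cB$ is continuous from $H^{m+1}\times H^m$ to $H^{r-5/2}(\bO)$, and $X_\flat$ is dense in $H^{m+1}_0\times H^m_0$. So~\eqref{eq:false} would imply
\[
\cB z\in H^{r-2}(\bO)\qquad\text{for all }z\in H^{m+1}_0\times H^m_0 .
\]
We construct a target for which this fails.

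Choose a scalar function $h\in H^{r-3/2}(\bO)\setminus H^{r-1}(\bO)$, supported where $\chi=1$. In normal coordinates $L=A_2\partial_\nu^2+A_1\partial_\nu+A_0$, where $A_2$ is an invertible matrix and $A_i$ is a tangential operator of order $2-i$. We prescribe the traces $u_i=\partial_\nu^iu|_{\bO}$ of a field $u$, starting from
\[
u_0=0,\qquad u_1=h\nu .
\]
The conditions $\partial_\nu^{i-2}Lu=0$ on $\bO$ determine recursively $u_i\in H^{r-i-1/2}(\bO)$ for $2\le i\le r-1$. By the trace theorem there is $u\in H^r(\Omega)$ with these traces. Thus $u\in H^1_0$ and $Lu\in H^{r-2}_0$, and so $L^iu\in H_0^{r-2i}$ for $1\le i\le j+1$.

Take $z=(0,L^{j+1}u)$ if $\ell$ is even, and $z=(L^{j+1}u,0)$ if $\ell$ is odd. Then $z\in H^{m+1}_0\times H^m_0$ and $z_\ell=u$. On $\bO$ we have $\dv u=\nu\cdot\partial_\nu u=h$. Hence the tangential component of $\cB z$ is the tangential gradient of $h$, which does not belong to $H^{r-2}(\bO)$.
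\end{proof}

\begin{thebibliography}{99}
\bibitem{DL} B. Dehman, G. Lebeau, Analysis of the HUM control operator and exact controllability for semilinear waves in uniform time, \emph{SIAM J. Control Optim.} 48 (2009), 521--550.
\bibitem{EZ} S. Ervedoza, E. Zuazua, A systematic method for building smooth controls for smooth data, \emph{Discrete Contin. Dyn. Syst. Ser. B} 14 (2010), 1375--1401.
\bibitem{HLN} M. V. de Hoop, C.-L. Lin, G. Nakamura, Exact boundary controllability for reduced system associated to extended Maxwell systems, arXiv:2408.07274.
\bibitem{IP} S. Ivanov, L. Pandolfi, Heat equation with memory: lack of controllability to rest, \emph{J. Math. Anal. Appl.} 355 (2009), 1--11.
\bibitem{LL} J. Lagnese, J.-L. Lions, \emph{Modelling, Analysis and Control of Thin Plates}, Masson, Paris, 1988.
\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, Paris, 1988.
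\bibitem{LM} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~I, Springer, Berlin, 1972.
\bibitem{LZZ} Q. L\"u, X. Zhang, E. Zuazua, Null controllability for wave equations with memory, \emph{J. Math. Pures Appl.} 108 (2017), 500--531.
\bibitem{P} L. Pandolfi, Controllability and lack of controllability with smooth controls in viscoelasticity via moment methods, arXiv:1709.04414.
\bibitem{P2} L. Pandolfi, Controllability of isotropic viscoelastic bodies of Maxwell--Boltzmann type, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1649--1666.
\bibitem{P3} L. Pandolfi, Linear systems with persistent memory: an overview of the bibliography on controllability, arXiv:1804.01865.
\bibitem{PT} L. Pandolfi, D. Triulzi, Regularity of the steering control for systems with persistent memory, \emph{Appl. Math. Lett.} 51 (2016), 34--40.
\bibitem{RM} J. Rauch, F. Massey, Differentiability of solutions to hyperbolic initial-boundary value problems, \emph{Trans. Amer. Math. Soc.} 189 (1974), 303--318.
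\bibitem{Sj} J. Sj\"ostrand, Singularit\'es analytiques microlocales, \emph{Ast\'erisque} 95 (1982).
\end{thebibliography}

\end{document}
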